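# How Many Stumps Does Optimal AdaBoost Use? A Square-Root Law for Ensemble Size and Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal AdaBoost with decision stumps selects the same stumps again and again. Belanich and Ortiz observed that the number $K_T$ of *distinct* stumps after $T$ rounds appears to grow logarithmically. They proposed this as a reason why the algorithm resists overfitting, and asked for non-trivial bounds on $K_T$. We determine the growth exponent on noisy data. The $m$ examples may come from any positive Lipschitz density in any fixed dimension, with no additive model assumed. After an initial phase, and until the stumps run out, three quantities all equal $\sqrt T$ up to factors $m^{o(1)}$:

- the count $K_T$;
- the total training loss gained over the best population ensemble;
- $m$ times the squared $L_1$ distance to that ensemble.

Growth is therefore polynomial, yet almost every round repeats an earlier stump *exactly*, and the count measures overfitting from both sides. The initial phase lasts at most $m^{2/3+o(1)}$ rounds when each feature has $m^\beta$ thresholds, $1/3<\beta<1$. It lasts at most $m^{5/3+o(1)}$ rounds when every split of the sample is allowed. A main tool is a maximal inequality for the AdaBoost example weights that holds for every weak-hypothesis class.

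## 1 Introduction

In his Wald Lectures, Breiman (2002) divided a run of AdaBoost into two phases. The algorithm first imitates what it would do with infinitely much data. It then enters a phase in which its error rises, and Breiman left open what it is doing there. In this paper we describe that second phase for decision stumps, through a statistic that any user can read off the run: the number of different stumps selected so far.

### 1.1 A brief reminder of AdaBoost

AdaBoost (Freund and Schapire, 1997) keeps weights on the training examples. In each round it adds a weak hypothesis to a linear combination and shifts weight toward the examples that this hypothesis misclassifies. The version that always selects a hypothesis of least weighted error is called *Optimal AdaBoost* (Rudin et al., 2004). A *decision stump* compares one feature with a threshold.

### 1.2 AdaBoost repeats itself

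While studying the convergence of Optimal AdaBoost, Belanich and Ortiz (2012) found that 100,000 rounds on benchmark data use at most several hundred different stumps. They proved a generalization bound in which $K_T$ replaces $T$, and left the slow growth of $K_T$ unexplained. A later note (Belanich and Ortiz, 2015) asks for non-trivial upper and lower bounds on $K_T$. It conjectures that $K_T\le(1+\log T)^c$ for large $m$ and $T$, on average over random initial weights.

On a fixed dataset $K_T$ is bounded, so the substantive question is how it behaves as $T$ and $m$ grow together. We study this question for the usual uniform initial weights. We know of no earlier upper bound in this regime other than $T$ and the number of available stumps.

### 1.3 Why one might expect a square root

The following calculation is only motivation. Suppose that $k$ evenly spread thresholds have been fitted. The label noise between neighboring thresholds sums to about $\sqrt{m/k}$, so one round lowers the average loss by about $1/(mk)$. Fitting $k$ more thresholds lowers it by about $k/m$, which takes $k^2$ rounds.

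This suggests that the ensemble has about $\sqrt T$ *effective* thresholds. It does not explain exact repetition. Every round changes every weight, and each effective threshold has many close competitors. The main work is to show that almost none of these competitors is ever selected.

### 1.4 Our contributions

We prove matching upper and lower bounds on $K_T$ in the second phase, up to factors $m^{o(1)}$ (Theorem 1). They rule out polylogarithmic growth, uniformly in $m$, for every distribution in our class. The same theorem determines how fast AdaBoost overfits and shows that $K_T/m$ tracks the amount of overfitting. The algorithm has no shrinkage or truncation, and ties may be broken arbitrarily.

The upper bound rests on two facts. First, the whole trajectory of the weights has an envelope whose size is controlled by the drop in training loss (Theorem 2). Second, a perturbation inside a small envelope can move the maximum of a random walk to only a few places. Together they show that new stumps must be paid for with training loss (Theorem 3).

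### 1.5 Overview

Section 2 gives the setting and the main theorem, and Section 3 collects the probabilistic estimates. Section 4 proves the counting principle. Section 5 treats the first phase and Section 6 the second. Section 7 discusses what remains open. Appendix A covers related work and the origins of our tools.

## 2 Technical preliminaries, background, and notation

### 2.1 The setting and the main theorem

**Condition 1 (Smooth, Noisy Data).** The examples $(x_i,y_i)$, $i\le m$, are drawn independently from a fixed distribution $P$ on $[0,1]^d\times\{-1,+1\}$. Its joint density $p(x,y)$ is strictly positive and Lipschitz in $x$.

We speak of *pure noise* if, in addition, $y$ is a fair coin independent of $x$.

**Condition 2 (Stumps at Resolution $B$).** Fix $\beta>1/3$, and let $B$ be the power of two with $m^\beta\le B<2m^\beta$. The weak hypotheses are $\pm\operatorname{sign}(x_j-\theta)$, where $j\le d$ and $\theta$ is one of the *grid points* $0,1/B,\dots,1$.

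Write $P_m$ for the average over the sample, and let $L(F)=P_me^{-yF}$. Optimal AdaBoost starts from $F_0=0$. In round $t=0,1,\dots$, put
$$W_t=e^{-yF_t(x)},\qquad z_t=yW_t,\qquad g_t=\max_h P_m[z_th].$$
The algorithm selects any maximizer $h_t$ and sets
$$\alpha_t=\operatorname{artanh}\big(g_t/L(F_t)\big),\qquad F_{t+1}=F_t+\alpha_th_t .$$
Then $L(F_{t+1})=L(F_t)/\cosh\alpha_t$, and $g_t\le\alpha_t$.

Let $K_T$ be the number of distinct dichotomies that $h_0,\dots,h_{T-1}$ induce on the sample. Let $F^*$ minimize $Pe^{-yF}$ over the linear span of the stumps. Norms $\|\cdot\|_p$ and integrals refer to Lebesgue measure.

For $\beta<1$, Condition 2 describes features recorded with finite precision. For $\beta>2$, with probability tending to one, the grid separates all the examples along every feature. Our statements about $K_T$ and $L(F_T)$ then apply verbatim to the usual stumps with midpoint thresholds.

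**Theorem 1 (The Square-Root Law).** *Suppose Conditions 1 and 2 hold. Put $T_0=1$ for pure noise. Otherwise, put $T_0=m^{2/3}$ if $\beta<1$, and $T_0=m^{5/3}$ if $\beta\ge1$. On events of probability tending to one, the following holds for every $\varepsilon>0$ and all $m$ large enough in terms of $\varepsilon$.*

1. *For all $T\ge1$, we have $K_T\le m^\varepsilon(\sqrt T+\sqrt{T_0})$.*
2. *For all $T$ with $m^\varepsilon T_0\le T\le m^{-\varepsilon}\min(B,m)^2$, each of*
$$K_T,\qquad m\big(L(F^*)-L(F_T)\big),\qquad m\|F_T-F^*\|_1^2$$
*lies between $m^{-\varepsilon}\sqrt T$ and $m^{\varepsilon}\sqrt T$.*

The count $K_T$ is non-decreasing and at most $2d(\min(B,m)+1)$. Hence $K_T=m^{o(1)}\min(\sqrt T,B,m)$ for all $T\ge m^\varepsilon T_0$, however large.

### 2.2 Notation

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $P$, $d$ and $\beta$. We write $a\prec b$ if, for every $\delta>0$, we have $a\le m^\delta b$ for large $m$. This is uniform over rounds, intervals, tie-breaking, and the samples described in Lemma 3.

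A *bin* is the interval between two consecutive grid points. A *grid interval* is a union of consecutive bins, and a *cell* is a dyadic grid interval. Intervals are closed, and each is attached to one feature $j$. We write $1_J$ for the indicator of $x_j\in J$, and $\sum_J$ for a sum over the examples with $x_j\in J$. Since $1_J$ is half the difference of two stumps,
$$|P_m[z_t1_J]|\le g_t. \tag{1}$$

A *grid function* is constant on the interior of each bin. We write $\mathrm{TV}_I$ for the sum of its absolute jumps in the interior of $I$, and $\mathrm{TV}=\mathrm{TV}_{[0,1]}$. The span of the stumps consists of the *additive* functions $e=\sum_je_j(x_j)$, where each $e_j$ is a grid function. We use the components
$$e_j=\int e\,dx_{-j}-\Big(1-\frac1d\Big)\int e,$$
which satisfy $\|e_j\|_p\le2\|e\|_p$. We put $\mathrm{TV}(e)=\sum_j\mathrm{TV}(e_j)$.

**Lemma 1 (Decomposition into Short Intervals).** *Let $1/B\le\ell\le1$. Every grid function $\varphi$ is a linear combination of indicators of grid intervals of length at most $\ell$, with total absolute coefficient*
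$$\lesssim N_\ell(\varphi):=\|\varphi\|_1/\ell+\mathrm{TV}(\varphi).$$
*For dyadic $\ell$, only the variation inside the cells of length $\ell$ need be counted.*

*Proof.* Round $\ell$ down to a dyadic length. On each cell $I$, write $\varphi$ as its first value plus its jumps. The first value is at most $\ell^{-1}\int_I|\varphi|+\mathrm{TV}_I(\varphi)$ in absolute value. ∎

Put $W^*=e^{-yF^*}$ and $\xi=yW^*$. For an additive $F$ and a feature $j$, the *drift* is the grid function $\rho$ with $\int_J\rho=P[ye^{-yF}1_J]$ for all grid intervals $J$.

**Lemma 2 (The Drift and the Population Optimum).** *Let $f=\int F\,dx_{-j}$. Then*
$$\rho=a_+e^{-f}-a_-e^{f}, \tag{2}$$
*where $\ln a_+$ and $\ln a_-$ change by at most $C/B$ between adjacent bins. The minimizer $F^*$ exists, is unique, and has $\|F^*\|_\infty\lesssim1$. Its components change by at most $C/B$ between adjacent bins, and $P[\xi1_J]=0$ for every grid interval $J$.*

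*Proof.* On a bin $b$, take $a_y=B\int1_b\,e^{-y(F-f)}p(x,y)\,dx$. The function $F-f$ does not depend on $x_j$, and $\ln p$ is Lipschitz. This gives the first claim.

The risk $Pe^{-yF}\asymp\int\cosh F$ is strictly convex and coercive, so $F^*$ exists, is unique, and has zero drift. For $F^*$, then, $e^{2f}=a_+/a_-$, which bounds the increments of its components. Thus $F^*$ has bounded oscillation. Since $Pe^{-yF^*}\le1$, it is bounded. ∎

Finally, let $V=0$ for pure noise, where $F^*=0$, and let $V=1$ otherwise. Put
$$e_t=F_t-F^*,\qquad E_t=L(F_t)-L(F^*),\qquad A_t=V+\sum_{u<t}\alpha_u,\qquad k_t=1+(mA_t^2)^{1/3}.$$
Then $E_t$ is non-increasing, and $\|e_t\|_1+\mathrm{TV}(e_t)\lesssim A_t$.

## 3 What a typical sample looks like

Let $S_j(\theta)=\sum_{[0,\theta]}\xi$ be the random walk of the noise along feature $j$. Put
$$\chi(u)=\sqrt{1+u^2}-1\asymp\min(u^2,|u|),\qquad n_k(e)=\sqrt{k/m}\,\big(\|e\|_1+\mathrm{TV}(e)/k\big),$$
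and let $\ell_*=\max(1/B,\ln^3m/m)$.

**Lemma 3 (Typical Samples).** *With probability tending to one, every grid interval $J$ with $|J|\ge\ell_*$ contains $\asymp m|J|$ examples, and the following holds.*

1. *For each label $y_0$ and each product $Q$ of grid intervals,*
$$\big|(P_m-P)[W^*1_{y=y_0}1_Q]\big|\lesssim(\ln m)\big(\sqrt{|Q|/m}+1/m\big).$$
2. *For $1\le k\le m$ and all additive $e$ with $\|e\|_1+\mathrm{TV}(e)\le m$,*
$$|(P_m-P)\chi(e)|\lesssim(\ln m)^4\big(n_k(e)+1/m\big).$$
3. *Let $S=\pm S_j$, let $I$ be a cell, and let $\ell$ be dyadic with $\ell_*\le\ell\le|I|$. The grid points $\theta\in I$ with $S(\theta)\ge\max_IS-\sqrt{m\ell}$ are covered by $C\ln m$ cells of length $\ell$ inside $I$. Here the maximum is over grid points.*
4. *For dyadic $\ell$ with $\ell_*\le\ell\le\ln^{-2}m$, the cells $I$ of length $\ell$ on the first feature satisfy $\sum_{|I|=\ell}\big|\sum_I\xi\big|\gtrsim\sqrt{m/\ell}$.*

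*Proof.* The counts and Part 1 follow from Bernstein's inequality and a union bound over polynomially many sets.

For Part 2, we may assume that $k$ is a power of two. We may also assume $k\le B$, because $\mathrm{TV}(e)\lesssim B\|e\|_1$. Consider the functions with $\|e\|_1+\mathrm{TV}(e)/k\le r$. The function $\chi$ is 1-Lipschitz and vanishes at 0. With independent random signs $\sigma_i$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbf E\sup_e|(P_m-P)\chi(e)|\le4\,\mathbf E\sup_e\Big|\frac1m\sum_i\sigma_ie(x_i)\Big|\lesssim kr\,\frac{\ln m}{\sqrt{km}}.$$
The last step uses Lemma 1 and Bernstein's inequality for intervals of length at most $1/k$. Apply Markov's inequality with a factor $\ln^3m$, and take a union over the $O(\ln^2m)$ dyadic pairs $(k,r)$ with $1/m\le r\le2m$.

For Parts 3 and 4, condition on the bins in which the examples fall along feature $j$. By Lemma 2, the values of $\xi$ are then independent, bounded and centered, with variances bounded below. By the Berry–Esseen theorem, the increment of $S$ over a grid interval of length $\ell$ exceeds $2\sqrt{m\ell}$ with probability at least $c$. Increments over different cells are independent, so Hoeffding's inequality gives Part 4.

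For Part 3, fix a grid point $\tau_0=a$. Let $\tau_{q+1}$ be the first grid point at or beyond $\tau_q+\ell$ at which $S\ge S(a)-\sqrt{m\ell}$. These are stopping times. Hence, except with probability $(1-c)^q$, if $\tau_q$ exists then $S$ exceeds $S(a)+\sqrt{m\ell}$ somewhere in $[a,\tau_q]$. Take $q=\lceil C\ln m\rceil$, and take a union over $a$, $\ell$, $j$ and the sign.

Now let $a$ be the leftmost near-maximizer in $I$. Then $S\le S(a)+\sqrt{m\ell}$ at all grid points of $I$, so $\tau_q$ does not lie in $I$. Every near-maximizer therefore lies in one of the intervals $[\tau_{q'},\tau_{q'}+\ell]$ with $q'<q$. ∎

From now on we fix a typical sample, and all arguments are deterministic. Part 1 and Lemma 1 give, for grid functions $\varphi_j$ and lengths $\ell_j\in[1/B,1]$,
$$\Big|(P_m-P)\Big[W^*1_{y=y_0}\prod_j\varphi_j(x_j)\Big]\Big|\lesssim(\ln m)\Big(\sqrt{\tfrac1m\textstyle\prod_j\ell_j}+\frac1m\Big)\prod_jN_{\ell_j}(\varphi_j). \tag{3}$$
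In particular, for additive $e$ and $1\le k\le m$,
$$|P_m[\xi e]|\lesssim(\ln m)\,n_k(e). \tag{4}$$
As above, the case $k>B$ follows from the case $k=B$.

Let $\psi(u)=e^u-1-u$. For $F=F^*+e$, put $D(F)=P_m[W^*\psi(-ye)]$. Then
$$L(F)-L(F^*)=D(F)-P_m[\xi e],\qquad P_m\big(\sqrt{W_t}-\sqrt{W^*}\big)^2\le D(F_t). \tag{5}$$
The inequality holds because $(e^{u/2}-1)^2\le\psi(u)$.

**Lemma 4 (Loss Controls Distance).** *Fix $\varepsilon>0$. For $t\le m^{2-\varepsilon}$,*
$$c\Big(D(F_t)+\int\chi(e_t)\Big)\le E_t+C(\ln m)^8\,k_t/m, \tag{6}$$
$$\alpha_t\lesssim1,\qquad\alpha_t\asymp g_t,\qquad E_t-E_{t+1}\asymp\alpha_t^2. \tag{7}$$

*Proof.* Consider any additive $F=F^*+e$ with $\|e\|_1+\mathrm{TV}(e)\lesssim A\le m^{1-\varepsilon/3}$, and put $k=1+(mA^2)^{1/3}$. Since $\psi\gtrsim\chi$, equations (4) and (5) and Part 2 of Lemma 3 give
$$L(F)-L(F^*)\ge\tfrac12D(F)+c\int\chi(e)-C(\ln m)^4\big(\sqrt{k/m}\,\|e\|_1+k/m\big).$$
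We have $\|e\|_1\lesssim(\int\chi(e))^{1/2}+\int\chi(e)$, and $k/m$ is polynomially small. Absorbing these terms proves (6) for such an $F$. In particular $L(F)\ge c_0$, where $c_0\in(0,1)$ depends only on the lower bound for $W^*$.

We now show by induction that $A_t\lesssim1+\sqrt t$. If this holds at $t$, the preceding paragraph applies to $F_t$ and to $F_t+\ln(2/c_0)h_t$. If $h_t$ has normalized weighted error $w$, the loss of the second function is at most $c_0/2+2w/c_0$. Hence $w\ge c_0^2/4$ and $\alpha_t\lesssim1$. The rest of (7) follows from $L(F_t)\asymp1$ and the update formulas. Summing (7) gives $\sum_{u\le t}\alpha_u^2\lesssim1$, and Cauchy–Schwarz closes the induction. ∎

We also use one published rate. Mukherjee et al. (2013, Theorem 1) prove that, for any coefficient vector $\lambda$, Optimal AdaBoost attains loss at most $\delta$ above that of $\lambda$ within $13\|\lambda\|_1^6\delta^{-5}$ rounds. By Lemma 2, $F^*$ has bounded coefficient norm, so
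$$E_t\lesssim t^{-1/5}\qquad(t\ge1). \tag{8}$$

## 4 New stumps are paid for with training loss

### 4.1 An envelope for the example weights

The first result uses no property of stumps or of the data.

**Theorem 2 (A Maximal Inequality for the AdaBoost Weights).** *Run Optimal AdaBoost on any sample, with any class of $\pm1$-valued hypotheses that is closed under negation and has no perfect member. For any rounds $s\le T$, there is a round $\tau\in[s,T]$ such that*
$$P_m\Big[\max_{s\le t\le T}\big(\sqrt{W_t}-\sqrt{W_\tau}\big)^2\Big]\le C\ln^2(T-s+2)\sum_{t=s}^T\alpha_t^2,$$
*where $C$ is absolute.*

*Proof.* Let $v_t=\sqrt{W_t}$. We use the inequality $4(\sqrt u-\sqrt w)^2\le(u-w)\ln(u/w)$. For rounds $a<b$, it gives
$$4P_m(v_a-v_b)^2\le P_m[(z_a-z_b)(F_b-F_a)]\le(\alpha_a+\alpha_b)\sum_{a\le t<b}\alpha_t. \tag{9}$$
The second step holds because $|P_m[z_ah]|\le g_a\le\alpha_a$ for *every* hypothesis $h$, and likewise for $b$.

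Bisect $\{s,\dots,T\}$ recursively. For each resulting block $\mathcal B$, let $\omega(\mathcal B)=\sum_{t\in\mathcal B}\alpha_t^2$, and let $\tau(\mathcal B)$ be a round of $\mathcal B$ with the smallest $\alpha_t$. If $\mathcal B'$ is a child of $\mathcal B$, then
$$\alpha_{\tau(\mathcal B)}\le\alpha_{\tau(\mathcal B')}\le\sqrt{3\omega(\mathcal B)/|\mathcal B|},\qquad\sum_{t\in\mathcal B}\alpha_t\le\sqrt{|\mathcal B|\,\omega(\mathcal B)}.$$
By (9), $P_m(v_{\tau(\mathcal B')}-v_{\tau(\mathcal B)})^2\le\omega(\mathcal B)$.

Let $\tau$ be the round chosen for the whole block. Each $v_t-v_\tau$ is a sum of such differences, at most one from each level. At a given level, the largest squared difference is at most the sum of all of them, which has mean at most $2\sum_t\alpha_t^2$. The triangle inequality in $L_2(P_m)$ over the levels completes the proof. ∎

### 4.2 A slightly perturbed walk has few possible maxima

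Fix a small $\eta>0$, and let $M$ be the power of two with $m^\eta\le M<2m^\eta$. Let $\ell_0$ be the smallest dyadic length that is at least $\max(1/B,M/m)$.

**Definition 1 (Quiet Cells).** A cell $I$ is *quiet in round $t$* if, for every grid interval $J\subset I$,
$$\Big|\sum_J(z_t-\xi)\Big|\le\sqrt{m\max(|J|,\ell_0)/M}.$$

**Lemma 5 (A Quiet Cell Supplies Few Stumps).** *Fix a cell $I$. Consider all rounds in which $I$ is quiet and contains the threshold of $h_t$. The stumps selected in these rounds induce $\prec M^2$ dichotomies.*

*Proof.* The selected threshold $\theta$ maximizes or minimizes $\sum_{[0,\theta]}z_t$ over the grid. Fix one of these two cases, and let $S=\pm S_j$ accordingly.

Suppose $\theta$ lies in a cell $I'\subset I$ with $|I'|\ge M\ell_0$. Quietness gives $S(\theta)\ge\max_{I'}S-\sqrt{m|I'|/M}$. By Part 3 of Lemma 3, $\theta$ lies in one of $C\ln m$ cells of length $|I'|/M$. These cells *do not depend on $t$*.

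Starting from $I$ and iterating at most $1/\eta$ times, we obtain at most $(C\ln m)^{1/\eta}\prec1$ cells shorter than $M\ell_0$. Each contains either at most $M+1$ grid points or $O(M^2)$ examples. ∎

**Theorem 3 (The Price of New Stumps).** *For $0\le s<T\le m^{2-\varepsilon}$,*
$$K_T-K_s\prec m\max(E_s,0)+k_T .$$

*Proof.* For example $i$, let $G_i=\max_{s\le t<T}|\sqrt{W_t}-\sqrt{W^*}|$, and put $\Gamma=\sum_iG_i^2$. Theorem 2 and (5)–(7) give
$$\Gamma\prec m(E_s-E_T)+m\max_{s\le t<T}D(F_t)\prec m\max(E_s,0)+k_T.$$

Call a cell $I$ *loud* if $\sum_IG_i^2>M^{-2}$. There are at most $M^2\Gamma$ loud cells of each length on each feature, hence $\prec M^2\Gamma$ in all. We have $|z_t-\xi|\lesssim G_i+G_i^2$ on example $i$. By Cauchy–Schwarz, a cell that is not loud is quiet in every round $s\le t<T$.

Every threshold lies in a loud bin or in a maximal cell that is not loud. Such a maximal cell is $[0,1]$ or a child of a loud cell. Lemma 5 now gives $K_T-K_s\prec M^4(1+\Gamma)$, and $\eta$ was arbitrary. ∎

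## 5 The first phase

In this section $\beta<1$ and $V=1$. We show that AdaBoost reaches loss about $m^{-2/3}$ above $L(F^*)$ while using only about $m^{1/3}$ distinct stumps.

Call round $t$ *tame* if $A_t\le M$ and $\|F_t\|_\infty\le\ln M$. Below, the exponent in a power $M^C$ depends only on $d$. We take $\eta$ so small that every such power is at most $(m/B)^{1/4}$. Let $t_1$ be the smaller of $m$ and the first round with
$$E_t<M^{C_*}m^{-2/3},$$
where $C_*=C_*(d)$ is sufficiently large. Write $f_{j,t}=\int F_t\,dx_{-j}$. For a grid interval $I$, let $\mu_t(I)$ be the sum of the $\alpha_u$, $u<t$, whose stumps have their threshold in the interior of $I$.

We need two consequences of (3). Let $F=F^*+e$ be additive, with $\|e\|_\infty\le3d\ln M$ and $\mathrm{TV}(e)\lesssim M$. Then
$$\big|(P_m-P)[e^{-yF}1_{y=y_0}1_J]\big|\le M^C\sqrt{|J|/m}, \tag{10}$$
$$\big|(P_m-P)[e^{-yF}-W^*]\big|\le\|e\|_1^2+M^Cm^{-2/3}. \tag{11}$$
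For (10), take length $|J|$ on the feature of $J$ and length 1 on the others. For (11), use the identity
$$e^{-ye}-1=\sum_j\big(e^{-ye_j}-1\big)\prod_{j'<j}e^{-ye_{j'}}, \tag{12}$$
and take length $m^{-1/3}$ for the factor $e^{-ye_j}-1$. This gives the bound $M^C(m^{-1/3}\|e\|_1+m^{-2/3})$, which implies (11).

### 5.1 A greedy step hardly roughens the ensemble

For a grid interval $I$ and $0<\lambda\le\infty$, define
$$\Phi_I(f)=\min_\gamma\Big\{\frac1{|I|}\int_I\cosh(f-\gamma)+\lambda\,\mathrm{TV}_I(\gamma)\Big\}.$$
The minimum is over grid functions, and $\lambda=\infty$ means that $\gamma$ is constant. Adding a constant to $f$ does not change $\Phi_I$. Thus $\Phi_I(f_{j,t})$ changes only in rounds whose threshold is interior to $I$.

**Lemma 6 (Near-Monotonicity of Roughness).** *Let $|I|=\ell$ and $\zeta(\ell)=\ell+M^C/\sqrt{m\ell}$. If round $t$ is tame, then*
$$\Phi_I(f_{j,t+1})\le\Phi_I(f_{j,t})\exp\big(\alpha_t^2+C\zeta(\ell)\alpha_t\big).$$

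*Proof.* By symmetry, assume $h_t=\operatorname{sign}(x_j-\theta)$ with $\theta$ interior to $I$. By (2), we can subtract a constant from $f_{j,t}$ to obtain an $f$ such that, on $I$,
$$-2q\sinh(f+C\ell)\le\rho\le-2q\sinh(f-C\ell). \tag{13}$$
Here $q$ is the value of $\sqrt{a_+a_-}$ on one bin of $I$, and tameness gives $q\gtrsim1/M$.

Optimality of $h_t$ gives $P_m[z_t1_{[a,\theta]}]\le0\le P_m[z_t1_{[\theta,b]}]$ for grid points $a<\theta<b$ in $I$. By (10),
$$\int_a^\theta\rho\le M^C\sqrt{\ell/m},\qquad\int_\theta^b\rho\ge-M^C\sqrt{\ell/m}. \tag{14}$$

Let $\gamma$ attain $\Phi_I(f)$, and put $u=f-\gamma$. Let $Z(x)$ be the integral of $\sinh u$ from $x$ to the right end of $I$. Varying $\gamma$ by a constant shows that $Z$ vanishes at both ends of $I$. Varying it to the right of a downward jump $x$ shows that $Z(x)=-\lambda\ell<0$ there. We claim that
$$Z(\theta)\lesssim\zeta(\ell)\int_I\cosh u. \tag{15}$$

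*Case 1: $\gamma\ge0$ just to the right of $\theta$.* Let $[\theta,b]\subset I$ be the longest interval on which $\gamma\ge0$. Then $b$ is an end of $I$ or a downward jump, so $Z(b)\le0$. On $[\theta,b]$ we have $f\ge u$, and (13) gives $\sinh u\le-\rho/(2q)+C\ell\cosh u$. Integrate over $[\theta,b]$ and use (14) and $\int_I\cosh u\ge\ell$.

*Case 2: $\gamma\le0$ just to the left of $\theta$.* Let $[a,\theta]\subset I$ be the longest interval on which $\gamma\le0$. Again $Z(a)\le0$. Now $f\le u$, so $-\sinh u\le\rho/(2q)+C\ell\cosh u$. Integrate over $[a,\theta]$.

If neither case applies, then $\gamma$ jumps downward at $\theta$, and $Z(\theta)<0$. This proves (15).

Finally, use the same $\gamma$ as a competitor after the step:
$$\int_I\cosh(u+\alpha_th_t)=\cosh\alpha_t\int_I\cosh u+2Z(\theta)\sinh\alpha_t .$$
The lemma follows from (15) and $\alpha_t\lesssim1$. ∎

Suppose that all rounds before $t$ are tame, and let $s\le t$. Let $\omega(I)$ be the sum of $\alpha_u^2$ over the rounds $s\le u<t$ with threshold interior to $I$. Iterating Lemma 6 gives
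$$\Phi_I(f_{j,t})\le\Phi_I(f_{j,s})\exp\big(\omega(I)+C\zeta(|I|)\mu_t(I)\big). \tag{16}$$

Convexity alone gives $E_t\lesssim g_tA_t$. The next lemma replaces $A_t$ by something much smaller.

**Lemma 7 (Edges Stay Large).** *Let $s\le t<t_1$, and suppose rounds $0,\dots,t$ are tame. If $E_t\ge E_s^2$, then*
$$E_t\lesssim g_t\big(A_s+\sqrt{A_t}+\sqrt{E_t}\,A_t\big).$$

*Proof.* Since $0<E_t<1$, we may assume $0<g_tA_s\le1$. Let $\ell$ be the largest dyadic length that is at most $c_1\min(\sqrt{E_t/A_t},1/A_t)$, where $c_1$ is a small constant. Then $\ell\ge1/B$ and $\zeta(\ell)A_t\lesssim1$. Put $\lambda=g_t/\ell$.

On each cell of length $\ell$, write $f_{j,t}=\gamma_j+u_j$, where $\gamma_j$ attains $\Phi_I(f_{j,t})$. Put $U=\sum_ju_j$ and
$$\Psi=\ell\sum_{j,I}\big(\Phi_I(f_{j,t})-1\big)=\sum_j\int(\cosh u_j-1)+g_t\sum_{j,I}\mathrm{TV}_I(\gamma_j).$$
We have $\Phi_I(f_{j,s})\le1+2\lambda\mu_s(I)$. By (7), $\sum_{j,I}\omega(I)\lesssim E_s$. Hence (16) gives
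$$\Psi\lesssim g_tA_s+\ell E_s+\ell^2A_t+M^C\sqrt{\ell/m}\lesssim g_tA_s+c_1E_t\lesssim1. \tag{17}$$
The middle step uses $E_s\le\sqrt{E_t}$ and $E_t\ge M^{C_*}m^{-2/3}$.

We compare $F_t$ with $F^*+U$, and first bound the loss of the latter. Clipping lets us assume that $\gamma_j$ stays within the range of $f_{j,t}$ on each cell. Also $\mathrm{TV}_I(\gamma_j)\le\mathrm{TV}_I(f_{j,t})$. Thus $\|U\|_\infty\le2d\ln M$ and $\mathrm{TV}(U)\lesssim M$. Since $\int\sinh u_j=0$,
$$\int(\cosh U-1)=\prod_j\int\cosh u_j-1\lesssim\Psi.$$
In particular, $\|U\|_1^2\lesssim\Psi$. Using $P[\xi U]=0$ and (11), we obtain
$$L(F^*+U)-L(F^*)\lesssim\Psi+M^Cm^{-2/3}.$$

Next, the components of $e_t-U$ have total variation at most $\Psi/g_t+C$ inside the cells. By (6), $\|e_t-U\|_1\lesssim\sqrt{E_t}+\sqrt\Psi$. Convexity, (1) and Lemma 1 give
$$L(F_t)-L(F^*+U)\le|P_m[z_t(e_t-U)]|\lesssim\Psi+g_t+\frac{g_t}{\ell}\big(\sqrt{E_t}+\sqrt\Psi\big).$$
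Add the last two bounds and use (17). For small $c_1$ and large $C_*$, this yields $E_t\lesssim g_tA_s+g_t^2/\ell^2$. So $E_t\lesssim g_tA_s$ or $E_t\lesssim g_t\sqrt{E_t}/\ell$, and either gives the claim. ∎

**Proposition 1 (The First Phase Is Tame).** *Uniformly over $t\le t_1$,*
$$A_t\le\exp\big(C(\ln\ln m)^2\big),\qquad\|F_t\|_\infty=o(\ln m).$$
*Moreover, $E_t\prec1/t$ for $1\le t<t_1$, and $E_{t_1}<M^{C_*}m^{-2/3}$.*

*Proof.* Round 0 is tame. Let $t\le t_1$, and assume that all earlier rounds are tame. We prove the two displayed bounds for $t$, and they imply that $t$ is tame.

*The bound on $A_t$.* For $u<t$, put $\nu_u=\ln(1/E_u)\le\ln m$. Let $a(x)$ be the largest $A_u$ with $u<t$ and $\nu_u\le x$, or 1 if there is none. Suppose $x<\nu_u\le2x$, and let $s$ be the first round with $\nu_s>x$. Then $A_s\le a(x)+C$. For $s\le v<u$, Lemma 7 and (7) give
$$\nu_{v+1}-\nu_v\gtrsim\frac{\alpha_vg_v}{E_v}\gtrsim\frac{\alpha_v}{A_s+\sqrt{A_u}+e^{-x/2}A_u}.$$
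Summing over $v$ gives $A_u-A_s\lesssim x(A_s+\sqrt{A_u}+e^{-x/2}A_u)$. Hence $a(2x)\le Cx^2a(x)$ for all $x$ above some constant $x_0$. By (7) and (8), $a(x_0)\lesssim1$. Iterating $O(\ln\ln m)$ times bounds $A_{t-1}$, and therefore $A_t$.

*The bound on $\|F_t\|_\infty$.* Fix a large constant $s$. We may assume $t\ge s$, since otherwise $\|F_t\|_\infty\lesssim s$. Put $\ell_1=1/(A_t\ln^2m)$, and apply (16) with $\lambda=\infty$ to a grid interval $I$ of length at most $2\ell_1$. Since $\Phi_I(f_{j,s})\le\cosh\mu_s(I)$, we get
$$\Phi_I(f_{j,t})\le e^{\delta^2}\cosh\mu_s(I),\qquad\text{where }\delta^2\lesssim s^{-1/5}+o(1)$$
by (6)–(8). The right side is at most $\cosh(\mu_s(I)+C\delta)$. By Jensen's inequality, $f_{j,t}$ differs from some constant by at most $\mu_s(I)+C\delta$ on average over $I$.

Start from any bin $J_0$. Lay down adjacent intervals $J_1,J_2,\dots$ toward the farther end of $[0,1]$, with $|J_q|=2^q/B$, and stop at the last length that is at most $\ell_1$. The means of $f_{j,t}$ on $J_q$ and $J_{q+1}$ differ by $\lesssim\mu_s(J_q\cup J_{q+1})+\delta$. These differences add up to $\lesssim A_s+\delta\ln m$.

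It remains to bound the mean on the last interval. We have $\|F_t\|_\infty\le\ln M+C$, so (10) gives $Pe^{-yF_t}\le2$. Thus $\int\cosh f_{j,t}\le\int\cosh F_t\lesssim1$, and the last mean is $O(\ln(1/\ell_1))=o(\ln m)$. Since $F_t=\sum_jf_{j,t}-(d-1)\int F_t$, we conclude that
$$\|F_t\|_\infty\lesssim s+\big(s^{-1/10}+o(1)\big)\ln m .$$
As $s$ is arbitrary, the induction is complete.

*The rate.* For $t<t_1$, convexity and (7) give $E_{t+1}\le E_t-cE_t^2/A_{t_1}^2$. Hence $E_t\lesssim A_{t_1}^2/t$ for $1\le t<t_1$. This forces $t_1<m$, which gives the last claim. ∎

### 5.2 Counting the stumps of the first phase

Theorem 3 is wasteful while the loss is still large. Here we use instead that changes along the other features average out.

**Proposition 2 (The First Phase Uses Few Stumps).** *For small enough $\eta$, we have $K_{t_1}\prec M^4m^{1/3}$.*

*Proof.* It suffices to consider rounds with $m^{1/3}\le t<t_1$. Write $e=e_t$. By Proposition 1 and (6),
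$$A_{t_1}\prec1,\qquad N_1(e^{\pm e_j})\prec1,\qquad\|e\|_1\prec m^{-1/6}.$$
Cut each axis at $\prec m^{1/3}$ grid points, including 0 and 1, into pieces $\Pi$ with $|\Pi|\le m^{-1/3}$ and $\mu_{t_1}(\Pi)\le m^{-1/3}$. The cuts do not depend on $t$. On a piece of feature $j$, we have $\mathrm{TV}_\Pi(e_j)\lesssim m^{-1/3}$. By (2), the drift $\rho$ of $F_t$ oscillates by $\prec m^{-1/3}$ there.

Let the threshold $\theta\in\Pi$ of $h_t$ be at distance $r$ from the nearest cut. Only $\prec M^2m^{1/3}$ thresholds have $r<M^2/B$, so assume $r\ge M^2/B$.

By optimality, the sums of $z_t$ over $[\theta-r,\theta]$ and $[\theta,\theta+r]$ have weakly opposite signs. By (3), these sums are within $\prec\sqrt{mr}$ of the corresponding values of $m\int\rho$. Since $m^{-1/3}\le(mr)^{-1/2}$, it follows that
$$|\rho|\prec(mr)^{-1/2}\quad\text{on }\Pi. \tag{18}$$

For a bin $b$, the number $w^*(b)=B\,P[W^*1_{y=y_0}1_b]\asymp1$ is the same for both labels, by Lemma 2. Separating $e_j$ from the other components gives $|\rho+2w^*\sinh e_j|\prec\|e\|_1$. Put $\sigma=\min((1-\beta)/4,1/12)$. By (18), $|e_j|\prec m^{-2\sigma}$ on $\Pi$.

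For a grid interval $J\subset\Pi$, expand $(z_t-\xi)1_J$ by (12) and apply (3) with $\ell_j=|J|$. In the term with the factor $e^{-ye_j}-1$, that factor times $1_J$ has $N_{|J|}\prec m^{-2\sigma}$. In a term with a factor $e^{-ye_{j'}}-1$, $j'\ne j$, take $\ell_{j'}=m^{-1/6}$, so that $N_{\ell_{j'}}\prec1$. Since $|J|\ge1/B$, every term is $\prec m^{-\sigma}\sqrt{|J|/m}$. Together with (18), this gives
$$\Big|\sum_J(z_t-\xi)\Big|\prec\sqrt{m|J|}\,\big(\sqrt{|J|/r}+m^{-\sigma}\big).$$

Take $\eta<\sigma$. Then a cell containing $\theta$ with length in $(r/2M^2,\,r/M^2]$ is quiet in round $t$. For each cut and each dyadic length, there are $O(M^2)$ such cells. So there are $\prec M^2m^{1/3}$ in all, and Lemma 5 completes the proof. ∎

## 6 The second phase: putting everything together

*Proof of Theorem 1.* For $T>m^{2-\varepsilon}$, Part 1 follows from $K_T\le2d(m+1)$. So assume $T\le m^{2-\varepsilon}$.

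**Step 1: the size of the coefficients.** We claim that
$$k_T\prec\sqrt T+\sqrt{T_0},\qquad mE_t\prec\sqrt{T_0}\quad(t\ge T_0). \tag{19}$$
By (6), $-E_T\prec k_T/m$. For pure noise $E_0=0$, so (7) gives $A_T\prec\sqrt{Tk_T/m}$. Hence $k_T^3\prec1+Tk_T$, and (19) follows.

Otherwise, $E_t\prec t^{-\kappa}+m^{-2/3}$. Here $\kappa=1/5$ is always allowed by (8). For $\beta<1$, Proposition 1 allows $\kappa=1$, because $\eta$ is arbitrary. Apply (7) and Cauchy–Schwarz on dyadic blocks of rounds, and use $k_T\ge m^{1/3}$:
$$A_T\lesssim1+\sum_{t=2^q<T}\sqrt{t(E_t-E_T)}\prec T^{(1-\kappa)/2}+\sqrt{Tk_T/m}.$$
Therefore $k_T\prec\sqrt T+m^{1/3}T^{(1-\kappa)/3}$. The last term is $m^{1/3}$ for $\kappa=1$, and at most $\sqrt T+m^{5/7}$ for $\kappa=1/5$. This proves (19).

**Step 2: the upper bounds.** Apply Theorem 3 with the following choices of $s$.

- For pure noise, take $s=0$.
- For $\beta<1$, take $s=t_1$. Propositions 1 and 2 give $K_s+mE_s\prec M^Cm^{1/3}$, and $\eta$ is arbitrary.
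- For $\beta\ge1$, take $s=\lceil m^{5/6}\rceil$. Then $K_s\le s$, and $mE_s\lesssim m^{5/6}$ by (8).

For $T\le s$, use $K_T\le K_s$. With (19), this proves Part 1.

From now on, let $T$ be as in Part 2. For $T/2\le t\le T$, (6) and (19) give
$$D(F_t)+\int\chi(e_t)\prec\frac{\sqrt T}m,\qquad-E_T\prec\frac{\sqrt T}m,\qquad A_T\prec\frac{T^{3/4}}{\sqrt m}. \tag{20}$$
Since $\|e\|_1\lesssim(\int\chi(e))^{1/2}+\int\chi(e)$, all the upper bounds in Part 2 follow.

**Step 3: the loss keeps falling.** Take $\eta<\varepsilon/4$, and let $k$ be a power of two within a factor 2 of $M\sqrt T$. For $T/2\le t\le T$, (5) and (20) give
$$\sum_i|z_t-\xi|\lesssim m\big(\sqrt{D(F_t)}+D(F_t)\big)=o(\sqrt{mk}).$$
By Part 4 of Lemma 3, some cell $I$ of length $1/k$ therefore has $|\sum_Iz_t|\gtrsim\sqrt{m/k}$. By (1), $g_t\gtrsim1/\sqrt{mk}$. Summing (7) and using (19), we obtain
$$-mE_T\ge cT/k-mE_{\lceil T/2\rceil}\gtrsim\sqrt T/M .$$
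Since $\eta$ is arbitrary, (5) gives
$$\sqrt T/m\prec-E_T\le P_m[\xi e_T]. \tag{21}$$

**Step 4: the distance grows.** Keep the same $k$. By (20), $A_T/\sqrt{km}\prec M^{-1/2}\sqrt T/m$. So (4) and (21) force $\sqrt T/m\prec\sqrt{k/m}\,\|e_T\|_1$. This says that $\sqrt T/M\prec m\|e_T\|_1^2$, and again $\eta$ is arbitrary.

**Step 5: many stumps are needed.** Every cell of length $1/k$ contains an example. Hence, on each feature, the thresholds used so far meet $O(K_T)$ such cells. Cut the axis at the ends of those cells. Unless the labels are pure noise, also cut it along a dyadic grid of mesh $\asymp m^{-1/3}$. This produces $n\lesssim K_T+\sqrt{T_0}$ pieces in all, each of length at least $1/k$.

Write $e=e_T$, and let $\bar e_j$ replace $e_j$ by its mean on each piece. On a piece that is not one of the threshold cells, $f_{j,T}$ is constant, so only $F^*$ contributes variation. Part 1 of Lemma 3 gives
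$$|P_m[\xi(e_j-\bar e_j)]|\prec\sum_I\mathrm{TV}_I(e_j)\sqrt{|I|/m}\lesssim\frac{A_T}{\sqrt{km}}+Vm^{-2/3}.$$
This is smaller than $\sqrt T/m$ by a power of $m$.

By Jensen's inequality and (20), $\int\chi(\bar e_j)\lesssim\int\chi(e)\prec\sqrt T/m$. Apply Cauchy–Schwarz to the pieces with $|\bar e_j|\le1$, and use $|I|\ge1/k$ on the others:
$$|P_m[\xi\bar e_j]|\prec\sum_I|\bar e_j(I)|\sqrt{|I|/m}\prec\frac{\sqrt{n\sqrt T}}m+\sqrt{\frac km}\,\frac{\sqrt T}m .$$
The last term is also smaller than $\sqrt T/m$ by a power of $m$. Comparison with (21) yields $\sqrt T\prec n$. Since $\sqrt{T_0}\le m^{-\varepsilon/2}\sqrt T$, we conclude that $\sqrt T\prec K_T$. ∎

**Corollary 1 (The Count Certifies Performance on New Data).** *For $T$ as in Part 2 of Theorem 1,*
$$K_T/m\prec Pe^{-yF_T}-Pe^{-yF^*}.$$
*If the log-odds are a sum of functions of single features, then the error of $\operatorname{sign}F_T$ exceeds the Bayes error by $\prec\sqrt{K_T/m}$.*

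*Proof.* The excess exponential risk equals $P[W^*\psi(-ye_T)]\gtrsim\|e_T\|_1^2$, which gives the first claim.

The second claim is trivial for pure noise. Otherwise, let $F^\circ$ be half the log-odds. Then $Pe^{-yF}-Pe^{-yF^\circ}\asymp\int(\cosh(F-F^\circ)-1)$. Comparing $F^*$ with a grid approximation of the Lipschitz function $F^\circ$ gives $\|F^*-F^\circ\|_1\lesssim1/B\le m^{-1/3}$. The excess error is at most $P|F_T-F^\circ|\lesssim\|e_T\|_1+m^{-1/3}$, and Theorem 1 applies. ∎

## 7 Closing remarks

### 7.1 Discussion

Our results support the choice of statistic made by Belanich and Ortiz and correct the conjectured growth rate. In the second phase, $K_T/m$ is the actual order of the overfitting, as well as an upper bound on it. Overfitting is slow because doubling it takes roughly four times as many rounds.

The results have limits. They are asymptotic, the dimension is fixed, and we ignore factors $m^{o(1)}$. The labels must be noisy everywhere. We therefore make no claim about the curves observed on small, nearly separable benchmark datasets.

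### 7.2 Future work

We believe that $T_0=m^{2/3}$ also suffices for $\beta\ge1$, but we have not proved it. Proposition 1 needs many examples in each bin to exclude very large individual weights. When there is signal, we also lack a lower bound that matches $\min(T,m^{1/3})$ during the first phase. Finally, Theorem 2 applies to deeper trees, whereas Lemma 5 relies on a one-dimensional walk. The growth of $K_T$ for such trees remains open.

### 7.3 Summary of contributions

On smooth, noisy data, Optimal AdaBoost uses $m^{o(1)}\sqrt T$ distinct stumps throughout the range given in Theorem 1. The same number gives its total gain in training loss over the population optimum and $m$ times its squared distance from that optimum.

## Appendix A: Our work in context

### A.1 Related work

The problem, and the idea of measuring complexity by $K_T$, are due to Belanich and Ortiz (2012, 2015). Their main subject is the limit $T\to\infty$ on a fixed dataset, following Rudin et al. (2004). Wang (2026) showed that the weights need not approach a cycle in that limit.

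Zhang and Yu (2005) and Bartlett and Traskin (2007) prove consistency under early stopping. Høgsgaard (2026) gives a tight worst-case generalization bound in terms of a guaranteed weak-learning edge. These works do not determine the number of distinct hypotheses. Bühlmann and Yu (2003) explain slow overfitting for boosted *linear* smoothers, where no selection takes place.

The closest counting result that we know is that of Liang and Sur (2022). They bound the number of active features at the moment of interpolation in a high-dimensional Gaussian linear model. For isotonic regression and the lasso, the number of active parameters is an unbiased estimate of the degrees of freedom (Meyer and Woodroofe, 2000; Zou et al., 2007). The discussion accompanying Bühlmann and Hothorn (2007) considers the active set as a heuristic measure for boosting. Theorem 1 justifies that heuristic for stumps at the level of exponents.

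### A.2 Origins of the tools

Inequality (9) adapts to the exponential loss the device that Jones (1987) used for projection pursuit. The bisection in Theorem 2 follows the classical Rademacher–Menshov argument, with each block represented by its round of smallest step.

The functional $\Phi_I$ is a version of total-variation denoising, and its optimality conditions are those of the taut string (Mammen and van de Geer, 1997; Davies and Kovac, 2001). The complexity $(mA^2)^{1/3}$ in Lemma 4 is the familiar one for bounded variation. The loss rate in Proposition 1 serves here only as a step toward the count.
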